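# Label Noise SGD Learns Features from a Lazy Initialization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise is believed to move neural networks out of the kernel regime and thereby improve generalization. From a lazy initialization, such a gain in sample complexity has been proved for diagonal and two-layer linear networks. We prove one for nonlinear networks, with polynomial width and running time.

We train both layers of a two-layer network of smoothed ReLU neurons, from NTK initialization, on $o(d^2)$ samples in dimension $d$. Without label noise, SGD never improves on the best affine predictor, and neither does any kernel method. With label noise, SGD beats both on every Lipschitz multi-index target that has a quadratic component. For single-index targets satisfying a monotonicity condition we compute the limiting risk exactly. In particular, label noise SGD learns a single ReLU to any fixed accuracy from $o(d^2)$ samples, while kernel methods need a power of $d$ that diverges with the accuracy. The same results hold for Sharpness-Aware Minimization (SAM).

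## 1 Introduction

A wide network can fit its training set in many ways, and the randomness of the optimizer helps decide which fit is returned. Perturbing the labels afresh at every step is the simplest example. After the data have been fitted, this noise pushes the parameters toward a smaller Hessian trace [2–4].

Zhang et al. [1] describe this motion for two-layer linear networks at NTK initialization: the weights first shrink and then align with the target. They observe similar behavior experimentally for SAM, and they leave nonlinear activations open. That case is the decisive one. With Gaussian inputs, a scalar linear network has nothing to gain over its kernel, whereas a nonlinear network can gain arbitrarily large powers of the dimension.

> *Can label noise alone make a lazy nonlinear network learn, in polynomial time, what no kernel can learn from the same data?*

**Our Contributions.** We show that it can. The algorithm is single-sample SGD on a fixed training set, with constant step size and constant noise level. It uses no weight decay, projection or layerwise training.

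• *Theoretical analysis.* The trajectory has two phases, and it nearly interpolates the data during both.

- **Phase I.** All neurons shrink at the same explicit exponential rate and barely rotate. The test error stays at the kernel level.
- **Phase II.** A vanishing fraction of the neurons turn toward the target and grow. The test error falls below that of every kernel method.

With the noise switched off and everything else unchanged, the test error never falls below the kernel level.

• *Extension.* Both phases also occur for single-sample SAM. This proves, in our setting, the conjecture in [1, Section 5].

*In summary*, we obtain what is, to our knowledge, the first polynomial-time separation between label noise SGD and all kernel methods for a nonlinear network started in the lazy regime.

## 2 Related Work

**Lazy Regime.** Wide networks at NTK scale behave like kernel methods [12, 13]. On the sphere, a rotation-invariant kernel fits a low-degree polynomial and treats the rest of the target as noise [14]. Dimension counting extends the lower bound to all kernels [15]. We use both ideas.

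**Rich Regime.** Layerwise training learns low-dimensional targets [16], in some cases from nearly linearly many samples [17]. Those algorithms can use fewer samples than ours, but they do not start from a kernel interpolant. The selection of the best-initialized neuron appears in [18, 19], and [19] also uses neurons made homogeneous by normalization. Lyu et al. [20] prove a late transition from a kernel bias to a small-norm bias under weight decay.

**Label Noise SGD Theories.** The bias toward small Hessian trace is due to [2, 3]. Li, Wang and Arora [4] identify the limiting flow as the step size vanishes. Sparse recovery is known for diagonal networks [4–6]. Stéphanovitch and Stromme [7] recently separated label noise SGD from gradient descent in matrix sensing, by a non-quantitative convergence argument. The separations in [4, 7] are the closest to ours.

For nonlinear networks, Gatmiry et al. [8] prove convergence to the flattest interpolant when the second layer is fixed and $n\le d$. Benefits of label noise [9] and SAM [23] are known in signal-plus-noise classification models. Takakura and Suzuki [10] separate mean-field Langevin dynamics from kernels and add a label noise procedure, with convergence times exponential in the inverse regularization. Flatness alone does not imply generalization [11].

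*In comparison*, we do not study the minimizers of sharpness. We follow the trajectory itself, with $n\gg d$ and both layers trained. The view of a fast second layer as kernel learning comes from [10]. Here the separation of time scales is produced by the noise.

## 3 Preliminaries

**Basic Notation and Setup.** We write $|\cdot|$ for the Euclidean norm and $\bar w=w/|w|$. Let $\nu$ be the uniform law on the sphere of radius $\sqrt d$. Let $\Pi$ be the projection onto affine functions in $L^2(\nu)$, and put $h^\circ=h-\Pi h$. For a fixed function $\psi$ on $\mathbb R^q$, $\psi_l$ is its $l$-th orthonormal Hermite coefficient, a tensor if $q>1$.

Limits are taken as $d\to\infty$, and "whp" means with probability $1-o(1)$. The notation $\tilde O$ hides powers of $\log d$. Constants depend only on the activation, the link function and the label bound below.

**Label Noise SGD.** Given samples $(x_i,y_i)_{i\le n}$, draw $i_k\in[n]$ and $\zeta_k\in\{-\sigma,\sigma\}$ independently and uniformly, and set
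$$\theta_{k+1}=\theta_k-\eta\,\big(f(\theta_k;x_{i_k})-y_{i_k}-\zeta_k\big)\nabla_\theta f(\theta_k;x_{i_k}).$$
The noise level $\sigma$ is fixed, and $\sigma=0$ is plain SGD. For $\sigma>0$, the *slow time* of step $k$ is $t_k=\eta^2\sigma^2k/2$.

## 4 Theoretical Analysis: Feature Learning Driven by Label Noise

**Roadmap.** Section 4.1 gives the model and the lower bounds. Sections 4.2 and 4.3 treat the two phases. Full proofs are in the appendices.

### 4.1 Setup and Overview: A Two-Layer Nonlinear Network

**Problem Setup.** The network is
$$f(\theta;x)=\sum_{j=1}^m a_j\Phi(w_j,x),\qquad \Phi(w,x)=|w|\,\phi(\bar w\cdot x).$$
The neuron $\Phi$ is positively homogeneous in $w$, like a ReLU. The main example is $\phi(z)=\mathbb E(z+\delta N)_+$ with $N\sim\mathcal N(0,1)$. Then $\Phi(w,x)=\mathbb E\,(w\cdot(x+\delta Z))_+$ with $Z\sim\mathcal N(0,I)$, which we call the $\delta$-smoothed ReLU.

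• *Initialization.* As in [1], $w_j(0)\sim\mathcal N(0,I/d)$ and $a_j(0)\sim\mathcal N(0,1/m)$ independently.

• *Data generation.* The samples are i.i.d., with $x\sim\nu$ and $\mathbb E[y\mid x]=f^\star(x)=\psi(U^\top x)$. Here $U\in\mathbb R^{d\times q}$ has orthonormal columns, $q$ is fixed, and $|y-f^\star(x)|$ is bounded.

The risk is $\mathcal R=\|f-f^\star\|^2_{L^2(\nu)}$. The best affine predictor has limiting risk $\mathrm{LIN}=\sum_{l\ge2}|\psi_l|^2$.

**Condition 1.**

- **(A1) Activation.** $\phi''$ is an even Schwartz function, and $\phi_0\phi_1\phi_2\ne0$.
- **(A2) Target.** $\psi$ is Lipschitz, and $\psi_2\ne0$.
- **(A3) Dataset size.** $d^2/\sqrt{\log d}\le n=o(d^2)$.
- **(A4) Model width.** $m=\lceil d^A\rceil$ for a fixed, sufficiently large $A$.
- **(A5) Learning rate.** $\eta\le m^{-C_0}$ for a sufficiently large constant $C_0$.

**Remarks on Condition 1.** A1 holds when $\phi$ is the smoothed ReLU, softplus, GELU or SiLU. A larger dataset can be subsampled to satisfy A3. With $\eta=m^{-C_0}$, all running times below are polynomial in $d$.

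| Regime | Behavior | Result |
|---|---|---|
| No noise | The network stays lazy. | Theorem 4.1 |
| Phase I | The weights shrink and the risk is unchanged. | Theorem 4.2 |
| Phase II | A few neurons align and the risk drops. | Theorem 4.3 |

**Theorem 4.1 (Plain SGD and kernels fail).**

(a) Assume Condition 1 and $\sigma=0$. Whp, $\sup_k|\theta_k-\theta_0|=o(d/\sqrt m)$ and $\inf_k\mathcal R(\theta_k)\ge\mathrm{LIN}-o(1)$.

(b) Let $U$ be uniformly random and fix $l_0\ge 1$. Any predictor lying in a space of dimension $o(d^{l_0+1})$ that is independent of $U$ has $\mathbb E\mathcal R\ge\sum_{l>l_0}|\psi_l|^2-o(1)$.

Part (b) is standard. It covers every kernel method with $o(d^{l_0+1})$ samples. Under A3, all kernel methods therefore have expected risk at least $\mathrm{LIN}-o(1)$.

### 4.2 Phase I: Shrinking without Learning

Let $c_0=\int\phi(x_1)^2d\nu$, where $x_1$ denotes the first coordinate. Define $t_{\rm I}$ by $e^{2c_0t_{\rm I}}=m/(n\log d)$.

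**Theorem 4.2 (Uniform shrinking).** Assume Condition 1 and $\sigma>0$. Whp, for all $j$ and all $k$ with $t_k\le t_{\rm I}$,
$$\big|e^{c_0t_k}w_j(k)-w_j(0)\big|=\tilde O(d^{-1/2}).$$
Moreover, $\mathcal R(\theta_k)=\mathrm{LIN}+o(1)$ whenever $3\le t_k\le t_{\rm I}$.

**Insights from Theorem 4.2.** Every neuron loses almost all of its norm, so the network has left the lazy regime in the sense of [1]. Yet it predicts no better than a kernel. Movement of the weights does not by itself explain the benefit of label noise.

### 4.3 Phase II: Alignment and Generalization

We stop when some neurons have become much larger than the common decay predicts. Let $T_\mu$ be the first step at which
$$\mathcal M:=\frac nm\sum_{j=1}^m\big(e^{2c_0t}|w_j|^2-d^2\big)_+\ \ge\ \mu .$$
This rule uses no information about the target.

For $q=1$, write $U=v$ and let
$$\mathrm{OPT}=\min_{b_0,b_1,b_2}\mathbb E\big(\psi(N)-b_0-b_1N-b_2\phi(N)\big)^2 .$$
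We call $\psi$ *compatible* with $\phi$ if $u\mapsto\sum_{l\ge2}\psi_l\phi_lu^l$ has no critical point in $(0,1]$. Under A1 and A2, this holds whenever $\psi_l\phi_l\ge0$ for all $l\ge2$.

**Theorem 4.3 (Label noise beats every kernel).** Assume Condition 1 and $\sigma>0$.

(a) *Multi-index targets.* There are constants $\mu_0,c>0$ such that, for each fixed $\mu\in(0,\mu_0]$, whp
$$\mathcal R(\theta_{T_\mu})\le\mathrm{LIN}-c\mu .$$

(b) *Single-index targets.* If $q=1$ and $\psi$ is compatible with $\phi$, then for each fixed $\mu>0$, whp
$$\mathcal R(\theta_{T_\mu})=\mathrm{OPT}+\frac{\mathrm{LIN}-\mathrm{OPT}}{(1+\mu)^2}+o(1).$$
There is a set of at most $md^{-20}$ neurons, each with $|\bar w_j\cdot v|=1-o(1)$, such that the other neurons sum to an affine function up to $o(1)$ in $L^2(\nu)$.

In both cases the training loss is $o(1)$ from slow time $3$ until step $T_\mu$, and
$$T_\mu=\frac{\log(m/n)+O(\log\log d)}{c_0\eta^2\sigma^2}.$$

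If $\psi=\phi$, then $\mathrm{OPT}=0$. The risk can then be made arbitrarily small without changing $n$, $m$ or $\eta$.

**Corollary 4.4 (A single ReLU).** Let $f^\star(x)=(v\cdot x)_+$ and fix a small $\delta>0$. With $\delta$-smoothed ReLU neurons, label noise SGD whp reaches risk $\delta^2$ using $o(d^2)$ samples and polynomial width and time. For random $v$, every kernel method needs $d^{\Omega(\delta^{-4/3})}$ samples to reach expected risk $\delta^2$.

*Proof.* Here $\phi_l=(1+\delta^2)^{(1-l)/2}\psi_l$, so $\psi$ is compatible. Also $\mathrm{OPT}\le\|\phi-\psi\|_\infty^2=\delta^2/2\pi$. Take $\mu$ large. The lower bound follows from Theorem 4.1(b), since $\psi_l^2\asymp l^{-5/2}$ for even $l$. ∎

**Proof Sketch of Theorem 4.3.** SGD tracks the gradient flow of the Hessian trace on the set of interpolants. This trace is approximately $c_0\sum|w_j|^2+D\sum a_j^2$ with $D\asymp d$, so the second layer relaxes $d$ times faster than the first.

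After removing the common decay and changing time, each neuron ascends its squared correlation with a Lagrange multiplier $r$. We show that $r$ is close to a multiple of the nonlinear part of the labels. A small overlap $u$ with the target then obeys $u'\approx cu^3$.

The best of the $m$ neurons starts at $u\asymp\sqrt{\log m/d}$ and aligns after time $d/\log m$. Typical neurons need time $n/d$ to adapt to sampling noise. By A3 the best neuron gets there first, and the remaining neurons still act as a fixed kernel.

There are two main difficulties. Phase I rotates all neurons in a data-dependent way, by just enough to defeat a direct bound on the kernel (Lemma A.2). Also, an $o(1)$ error in $r$ could make one neuron grow in a spurious direction, so $r$ must be decoupled from each individual neuron (Lemmas B.5 and B.6).

## 5 Extension: The Same Separation for SAM

Let $\ell_i=\frac12(f(\cdot;x_i)-y_i)^2$. Single-sample SAM [21] is
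$$\theta_{k+1}=\theta_k-\eta\nabla\ell_{i_k}\Big(\theta_k+\rho\frac{\nabla\ell_{i_k}(\theta_k)}{|\nabla\ell_{i_k}(\theta_k)|}\Big).$$
If the residual is zero, we perturb along $\nabla f/|\nabla f|$.

**Theorem 5.1.** Assume Condition 1 and $0<\rho\le m^{-C_0}$. With slow time $t_k=\eta\rho^2k$, Theorems 4.2 and 4.3 and Corollary 4.4 hold for SAM. In the formula for $T_\mu$, $\eta^2\sigma^2$ is replaced by $2\eta\rho^2$.

Wen, Ma and Li [22] showed that single-sample SAM has the same limiting flow as label noise SGD. Lemma B.1 gives polynomial error bounds for both algorithms, and the rest of the proof uses only that lemma.

## 6 Conclusion and Outlook

Label noise and SAM turn a kernel interpolant into a feature learner in polynomial time. The result has several limits:

- The neurons are smoothed, and the exact ReLU is not covered.
- The polynomial exponents are large, and the sample size is probably not optimal.
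- We do not analyze training after $T_\mu$.
- For general multi-index targets we prove a constant improvement over kernels, not full recovery.

Full recovery would require following later rounds of alignment, which we regard as the main open problem.

## Appendix A. Preliminaries

### A.1 Additional notation

Set
$$\varepsilon=\sqrt{d/n},\qquad L=d/\sqrt n,\qquad u_0=\sqrt{\log m/d}.$$
By A3, $L\to\infty$, $L\le(\log d)^{1/4}$ and $\varepsilon=L/\sqrt d=o(u_0)$. We write $\operatorname{avg}_S=\frac1m\sum_{j\in S}$, omitting $S$ when $S=[m]$.

Let $\nu_n$ be the empirical law of the inputs. We give $\mathbb R^n$ the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(\nu_n)$. To treat training and test points together, we use signed measures $\pi=c\nu_n+h\nu$ with $\|\pi\|^2=\|c\|^2+\|h\|_{L^2(\nu)}^2$. We identify $c$ with $c\nu_n$ and $h$ with $h\nu$. Put
$$g_\pi(w)=\int\Phi(w,x)\,d\pi,\qquad g^\circ_\pi(w)=\int\Phi^\circ(w,x)\,d\pi,\qquad T_\pi=\int xx^\top d\pi .$$
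For unit $w$, $\Phi^\circ=\phi(w\cdot x)-s_0-s_1w\cdot x$, where $s_0\to\phi_0$ and $s_1\to\phi_1$.

Let $z=\bar w\cdot x$, $x_\perp=x-z\bar w$ and $\tilde\phi(z)=\phi(z)-z\phi'(z)$. Both $\phi'$ and $\tilde\phi$ are bounded, with Schwartz derivatives, and
$$\nabla\Phi=\phi'(z)x+\tilde\phi(z)\bar w,\qquad |w|\nabla^2\Phi=\phi''(z)x_\perp x_\perp^\top+\tilde\phi(z)(I-\bar w\bar w^\top).$$

Define $H$ and $p$ by
$$h_0(w):=\int\Phi^2d\nu_n=c_0|w|^2+2H(w),\qquad h_1(w):=\int|\nabla\Phi|^2d\nu_n=D(1+p(w))-c_0,$$
where $D=c_0+\int|\nabla\Phi|^2d\nu\asymp d$. They are homogeneous of degrees $2$ and $0$ respectively.

Finally, let
$$\kappa_0=\sum_{l\ge2}\phi_l^2,\quad \kappa(u)=\frac1{\kappa_0}\sum_{l\ge2}\phi_l\,\psi_l\cdot u^{\otimes l},\quad g_\star(w)=|w|\kappa(U^\top\bar w),\quad r_\star=\frac{y-\Pi f^\star}{\kappa_0}.$$
By A1, $\phi_l$ decays faster than any power of $l$ and vanishes for odd $l\ge3$. Hence $\kappa$ is even and smooth on the closed unit ball, and $\kappa(u)=u^\top\Sigma u+O(|u|^4)$ with $\Sigma\ne0$. Let $\lambda$ be the smallest modulus of a nonzero eigenvalue of $\Sigma$.

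### A.2 Preliminary lemmas

Here $\mathbb E_w$ is the mean over a uniform unit vector, and $\nabla_S$ is the spherical gradient.

**Lemma A.1 (The data).** Whp the following hold.

(a) The second-moment matrix of $(1,x)$ under $\nu_n$ is $I+o(1)$. The empirical means of $(1,x)y$ and $(1,x)\Phi(w,x)$ are within $o(1)$ of their expectations, uniformly over unit $w$. The sample mean $x_{\rm av}$ satisfies $|x_{\rm av}|+\max_i|x_{\rm av}\cdot x_i|=\tilde O(d^{-1/2})$ and $|U^\top x_{\rm av}|=\tilde O(1/d)$.

(b) On the unit sphere, $H$, $p$ and their first two derivatives have norm $\tilde O(d^{-1/2})$.

(c) On the unit sphere, $g_{r_\star}-g_\star$ and its first two derivatives have norm $o(1)$. For $q=1$, the same holds with $(y,\psi)$ replaced by $(\phi(v\cdot x),\phi)$.

(d) For all $\pi$ and all $|w|,|w'|\ge1/4$, we have $|\nabla g_\pi(w)|\le C\|\pi\|$, $\|\nabla^2g_\pi(w)\|_{\rm op}\le CL\|\pi\|$ and
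$$|\nabla g_\pi(w)-\nabla g_\pi(w')|\le C\|\pi\|\,(|w-w'|+\varepsilon).\tag{1}$$

(e) Uniformly in $c$, $h$ and $\pi$,
$$n\mathbb E_w(g_c^\circ)^2=(\kappa_0+o(1))\|c\|^2,\qquad n\mathbb E_w(g_h^\circ)^2=o(1)\|h\|^2,\qquad \mathbb E_w|\nabla_Sg_\pi^\circ|^2\le C\varepsilon^2\|\pi\|^2,$$
and $\|T_\pi\|_F\le CL\|\pi\|+\sqrt d\,|\!\int d\pi|$.

*Proof.* We use a uniform law of large numbers. Let $\Xi(P,x,y)$ be $d^{O(1)}$-Lipschitz in a matrix $P$ with boundedly many columns in the unit ball, and suppose
$$|\Xi|\le\tilde O(1)(1+|P^\top x|^2)(1+|U^\top x|).$$
Truncate $|U^\top x|$ at $\log d$ and apply Bernstein's inequality on a net of size $e^{O(d\log d)}$. Whp,
$$\sup_P\Big|\frac1n\sum_i\Xi(P,x_i,y_i)-\mathbb E\,\Xi\Big|=\tilde O(d^{-1/2}).\tag{2}$$
Apply this with $P$ consisting of $w$ and the directions of differentiation, noting that $|\nabla\Phi|^2=\phi'(z)^2(d-z^2)+\phi(z)^2$. This gives (b) and the moment statements in (a). It also gives (c), because the coupling $x=\sqrt d\,Z/|Z|$ changes these expectations by $\tilde O(d^{-1/2})$. The bounds on $x_{\rm av}$ are sub-Gaussian tail bounds.

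For (d), consider the norm on $\mathbb R^n$ given by
$$\inf\{\|c_1\|_{L^4(\nu_n)}+\|c_2\|/\varepsilon:\ c=c_1+c_2\}.$$
It is $d^{-1/2}$-Lipschitz in the Euclidean metric and has bounded mean on a standard Gaussian vector. Gaussian concentration, a $1/2$-net and the coupling above bound it on $(e\cdot x_i)_i$ for all unit $e$. Thus $e\cdot x=P_1+P_2$ with $\|P_1\|_{L^4}\le C$ and $\|P_2\|\le C\varepsilon$. In particular $\|e\cdot x\|_{L^4}\le C+Cn^{1/4}\varepsilon\le C\sqrt L$, which gives the Hessian bound.

Let $\omega=|\bar w-\bar w'|$ and decompose $(\bar w-\bar w')\cdot x=\omega(Q_1+Q_2)$ in the same way. Then
$$|\phi'(z)-\phi'(z')|\,|e\cdot x|\le C\big(|P_2|+\omega|Q_1P_1|+\min(1,\omega|Q_2|)|P_1|\big).$$
The right side has $L^2$ norm at most $C(\varepsilon+\omega+\sqrt{\omega\varepsilon})$. This proves (1) for $\nu_n$. For $\nu$, bounded fourth moments suffice.

For (e), expand in spherical harmonics:
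$$\mathbb E_w\Phi^\circ(w,x)\Phi^\circ(w,x')=\sum_{l\ge2\text{ even}}s_l^2Q_l(x\cdot x'/d).$$
Here $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$, $\sum_{l\ge 2} s_l^2\to\kappa_0$, and $\sum l(l+d-2)s_l^2\le Cd$. Let $N_l$ be the dimension of the harmonics of degree $l$, and let $\mathbf Q_l=(Q_l(x_i\cdot x_k/d))_{i,k}$. Then
$$\mathbb E\sum_{l\ge4}\|\mathbf Q_l-I\|_F^2\le n^2\sum_{l\ge4}N_l^{-1}=O(n^2/d^4)=o(1).$$
For $l=2$ we use [24, Lemma 2.1]. It states that, with probability at least $1-1/n-2e^{-cn}$, the matrix $M_{ik}=(x_i\cdot x_k/d)^2$ satisfies
$$\|M-\mathbb EM\|_{\rm op}\le C\big(1/d+\sqrt n/d+n/d^2\big).$$
Since $\mathbf Q_2-I=\frac d{d-1}(M-\mathbb EM)$, all the relevant $\mathbf Q_l$ are $I+o(1)$. On $L^2(\nu)$, the kernel $Q_l$ has operator norm $1/N_l\le C/d^2$. Part (e) follows, using $(x\cdot x')^2-d=d(d-1)Q_2$ for $T_\pi$. ∎

Let $\Psi_t$ be the flow of $-\nabla H$. The *reference neurons* are $\hat\omega_j(t)=\Psi_t(w_j(0))$. The next lemma shows that their kernel is a multiple of the identity plus a large, nearly affine part.

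**Lemma A.2 (The reference kernel).** Whp, for all $t=O(\log m)$ there are functions $\chi_0,\chi_1$, depending only on $t$ and the data, with the following properties. Define
$$[\pi,\pi']_t=n\!\int\!\chi_0d\pi\!\int\!\chi_0d\pi'+\frac nd\!\int\!\chi_1x\,d\pi\cdot\!\int\!\chi_1x\,d\pi',\qquad\|\pi\|_t^2=\kappa_0\|\pi\|^2+[\pi,\pi]_t .$$

(a) For unit $e$, the functions $\chi_0-s_0$ and $(\chi_1-s_1)e\cdot x$ have norm $\tilde O(d^{-1/2})$ in $L^2(\nu_n)$ and in $L^2(\nu)$. Consequently $|\int(1,x)d\pi|\le\tilde O(d^{-1/2})\|\pi\|_t$.

(b) Let $\pi,\pi'$ have empirical parts $c,c'$ and satisfy $\|\pi\|_t,\|\pi'\|_t\le1$. Then
$$n\operatorname{avg}g_\pi(\hat\omega_j)g_{\pi'}(\hat\omega_j)=\kappa_0\langle c,c'\rangle+[\pi,\pi']_t+o(1),\qquad\operatorname{avg}|\nabla g_\pi(\hat\omega_j)|^4\le C\varepsilon^4 .$$

(c) If $\|c\|_t\le1$, then at least half of all unit vectors $w$ satisfy
$$|g_c(\Psi_tw)|^{1/2}+|\nabla g_c(\Psi_tw)|+|U^\top\Psi_tw|\le C\varepsilon .$$
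For each $z>0$, the fraction of $j$ with $|g_c(\hat\omega_j)|^{1/2}+|\nabla g_c(\hat\omega_j)|>C\varepsilon+z$ is at most $2e^{-dz^2/C}+m^{-1/3}$.

(d) For all $j$, $|\hat\omega_j-w_j(0)|=\tilde O(d^{-1/2})$ and $|U^\top(\hat\omega_j-w_j(0))|=\tilde O(1/d)$.

*Proof. The displacement.* Let $\xi=\Psi_t-\mathrm{id}$. On the sphere, Lemma A.1(b) gives $|\xi|+\|\nabla\xi\|_{\rm op}=\tilde O(d^{-1/2})$ and $\xi=-t\nabla H+\tilde O(1/d)$. By symmetry, $\mathbb E_wH=0$ and $\mathbb E_w\nabla H$ is a bounded multiple of $x_{\rm av}$.

Put $\xi_0=-t\,\mathbb E_w\nabla H$ and $\xi_1=\xi-\xi_0$. The Poincaré inequality gives $\mathbb E_w\xi_1\xi_1^\top\preceq\tilde O(d^{-2})I$. Concentration on the sphere, Lemma A.1(a) and the identity $w\cdot\nabla H=2H$ give
$$\max_i|x_i\cdot w|=\tilde O(1),\qquad\max_i|x_i\cdot\xi|=\tilde O(d^{-1/2}),\qquad|w\cdot\xi|+|U^\top\xi|=\tilde O(1/d)\tag{3}$$
outside a set of $w$ of superpolynomially small measure, independent of $t$. This proves (d). The first two bounds also hold for $x\sim\nu$ outside such a set. All integrands below are polynomially bounded, so we ignore these sets.

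*The expansion.* Let $\alpha_1=\mathbb E\phi''(N)$ and $\alpha_2=\mathbb E\tilde\phi(N)$. Define
$$\chi_0(x)=\mathbb E_w\Phi(\Psi_tw,x),\qquad\chi_1(x)=s_1+\alpha_1\xi_0\cdot x .$$
Part (a) follows, since $\phi_0\phi_1\ne0$. Define the mean-zero function $e_\pi$ by
$$g_\pi(\Psi_tw)=\int\chi_0d\pi+w\cdot\!\int\chi_1x\,d\pi+g^\circ_\pi(w)+e_\pi(w).\tag{4}$$
We claim that
$$\mathbb E_w|\nabla_Se_\pi|^2\le\tilde O(d^{-3/2})\|\pi\|_t^2.\tag{5}$$

By (3) and Taylor's formula, $\nabla_Se_\pi$ is the tangential part of
$$(\nabla\xi)^\top\nabla g_\pi(w)+\alpha_1T_\pi\xi_1+\alpha_2\xi\!\int\! d\pi+\int\Upsilon(w,x)\,d\pi+\tilde O(1/d)\|\pi\|,$$
where
$$\Upsilon(w,x)=(\phi''(z)-\alpha_1)(x\cdot\xi)x+\tilde\phi'(z)(x\cdot\xi)w+(\tilde\phi(z)-\alpha_2)\xi .$$
By (a) and Lemma A.1(e), the first three terms have $L^2$ norm $\tilde O(1/d)\|\pi\|_t$.

For the fourth term, let $\mathcal J_we=e\cdot\Upsilon(w,\cdot)$, viewed as an operator into either $L^2(\nu_n)$ or $L^2(\nu)$. Testing on a top eigenvector gives
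$$\|\mathbb E_w\mathcal J_w\mathcal J_w^*\|_{\rm op}^2\le\mathbb E_{w,w'}\|\mathcal J_w^*\mathcal J_{w'}\|_{\rm op}^2$$
for independent $w,w'$. We bound the right side.

Suppose first that $x$ is Gaussian and that $w,w'$ are orthogonal to each other and to $\xi(w),\xi(w')$. Then $\mathbb E_x[(\mathcal J_we)(\mathcal J_{w'}e')]=0$. Indeed, condition on the part of $x$ orthogonal to $w,w'$. All three functions of $z$ in $\Upsilon$ are centered, and $\phi''-\alpha_1$ is also orthogonal to $z$. A term containing $k$ factors $\phi''-\alpha_1$ therefore vanishes against polynomials in $(z,z')$ of degree below $k+2$. Its remaining factors have degree at most $k$.

By (3), a random pair satisfies these orthogonality relations up to errors $\tilde O(d^{-1/2})$ in $w,w'$ and $\tilde O(1/d)$ in $\xi(w),\xi(w')$. The expectation under $\nu$ is therefore $\tilde O(d^{-3/2})$. To pass to $\nu_n$, clip $\sqrt d\,x\cdot\xi$ at a power of $\log d$, which by (3) changes nothing on the data, and apply (2). This proves (5).

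*The consequences.* By (5) and Poincaré, $n\mathbb E_we_\pi^2=o(1)\|\pi\|_t^2$. The first three terms of (4) are orthogonal. With Lemma A.1(e), this gives the first identity of (b) in expectation, and also $\mathbb E_w|\nabla g_\pi(\Psi_tw)|^2\le C\varepsilon^2\|\pi\|_t^2$.

Markov's inequality gives the first part of (c), for $\pi$ as well as for $c$. At distance $z$ from the set obtained there, (1) bounds $|g_\pi|^{1/2}+|\nabla g_\pi|$ by $C(\varepsilon+z)$. Concentration then gives the tail bound and the fourth moment in expectation. The radius $|w_j(0)|$ is independent of the direction and concentrates at $1$, so homogeneity accounts for it.

It remains to pass to $m$ neurons. The averages in (b) integrate, against copies of $\pi$ and $\pi'$, empirical means indexed by $t$ and at most four inputs. These converge uniformly at rate $d^{O(1)}m^{-1/2}$. For (c), apply Hoeffding's inequality on a net of $(c,t,z)$ of size $e^{O(n\log m)}$. ∎

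## Appendix B. Phase I: Shrinking without Learning

### B.1 Step 1: From the algorithm to a flow

Let $F=(f(\theta;x_i)-y_i)_i$, with Jacobian $J$ whose rows are $\nabla f_i$. Put
$$G=JJ^\top,\quad\mathsf N=J^\top G^{-1},\quad P=I-\mathsf NJ,\quad R=\frac1n\sum_i|\nabla f_i|^2,\quad V=-\tfrac12P\nabla R .$$
Let $\mathcal D$ be the set where $G\succeq I$, $1/m\le|w_j|\le m$ and $|a_j|\le m$. Let $\iota=\eta$ for SGD and $\iota=\max(\eta,\rho)$ for SAM.

The next lemma is a quantitative form of the limits in [4, 22]. Its proof uses perturbed test functions [25].

**Lemma B.1.** Whp, plain SGD satisfies $\sup_k|\theta_k-\theta_0|=o(d/\sqrt m)$. For label noise SGD and SAM, whp this bound holds up to a step $k_0$ with $t_{k_0}\le\iota^{1/2}$. Moreover, there is a Lipschitz curve with $\theta(0)=\theta_{k_0}$ such that
$$|\dot\theta(t)-V(\theta(t))|+|F(\theta(t))|\le\iota^{1/7},\qquad|\theta(t_k)-\theta_k|\le\iota^{1/7}\quad(k\ge k_0),$$
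as long as $t\le m$ and the iterates stay in $\mathcal D$.

*Proof.* In this proof $O(\cdot)$ hides fixed powers of $m$, which bound all derivatives needed near $\mathcal D$. We write $\delta$ for a one-step increment and $\mathbb E_k$ for its conditional mean. All processes are stopped on leaving the region under consideration.

*Fitting the data.* By Lemma A.2(b) at $t=0$, we have $G\succeq cmI$ on the ball of radius $m^{-1/3}$ around $\theta_0$. Let $k_0$ be the first step with $|F|\le\iota^{1/3}$. For plain SGD use the threshold $0$, allowing $k_0=\infty$.

Use the inequality $|F+\delta F|\le|F|+F\cdot\delta F/|F|+|\delta F|^2/(2|F|)$. Before $k_0$ it gives
$$\mathbb E_k\delta|F|\le-\frac\eta{2n}\frac{|J^\top F|^2}{|F|},\qquad|\mathbb E_k\delta\theta|\le\frac{2\eta}n|J^\top F|\le-\frac C{\sqrt m}\mathbb E_k\delta|F| .$$
Hence $\mathbb E\sum_{k<k_0}|F_k|=O(1/\eta)$. It follows that $\mathbb E\sum_{k<k_0}|\delta\theta|^2=O(\iota^{2/3})$, and that $\mathbb Ek_0=O(\eta^{-1}\iota^{-1/3})$ for label noise SGD and SAM.

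By Doob's inequality, the martingale parts of $\theta$ and $|F|$ stay below $\iota^{1/4}$ whp. By Markov's inequality, $|F_0|^2\le nL=o(d^2)$ whp. The displacement is thus at most $C(|F_0|+1)/\sqrt m=o(d/\sqrt m)$, and the ball is not left.

*Label noise after $k_0$.* While $|F|\le1$, Taylor's formula gives $\mathbb E_k\delta|F|^4\le-\frac\eta n|F|^4+O(\eta^3)$. There are $O(\eta^{-2})$ steps. So $\sup|F|\le\eta^{1/5}$ whp, and $\mathbb E\sum|F_k|^4=O(1)$. By Hölder's inequality,
$$\mathbb E\sum_k|F_k|^l=O(\eta^{-2+l/2})\qquad(l\le4).\tag{6}$$

Let $B(e,e')=(\partial_{J^\top e}\mathsf N)e'$ and $Q(e,e')=\int_0^\infty B(e^{-sG}e,e^{-sG}e')\,ds$. Then $Q(Ge,e')+Q(e,Ge')=B(e,e')$. Consider
$$\tilde\theta=\theta-\mathsf NF+Q(F,F).$$
Since $\mathsf NJ\,\delta\theta=\delta\theta$, its increments are $O(\eta|F|+\eta^2)$.

The first-order drifts of $\theta-\mathsf NF$ and $Q(F,F)$ are $\pm\frac\eta nB(F,F)$, and they cancel. With $e_i$ the standard basis, $\sum_iQ(Ge_i,Ge_i)=\frac12\sum_iB(e_i,Ge_i)$. Therefore
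$$\mathbb E_k\delta\tilde\theta=-\frac{\eta^2\sigma^2}{2n}\sum_i\Big(B(e_i,Ge_i)+\mathsf N\,\nabla^2F[\nabla f_i,\nabla f_i]\Big)+O(\eta|F|^3+\eta^2|F|+\eta^3).$$
Differentiating $J\mathsf N=I$ shows that $J$ annihilates each summand. Applying $P$ to the summand gives $P\nabla^2f_i\nabla f_i$. The main term is thus $\frac12\eta^2\sigma^2V$. By (6), the accumulated error and the martingale part have expected size $O(\eta^{1/2})$.

*SAM after $k_0$.* With $i=i_k$ and $s=\operatorname{sign}F_i$,
$$\delta\theta=-\eta\big(F_i+\rho s|\nabla f_i|+O(\rho^2)\big)\Big(\nabla f_i+\rho s\frac{\nabla^2f_i\nabla f_i}{|\nabla f_i|}+O(\rho^2)\Big).$$
While $|F|\le\iota^{1/5}$, this yields
$$\mathbb E_k\delta(F^\top G^{-1}F)\le-\tfrac\eta n(|F|^2+\rho|F|)+O(\eta^2\rho^2).$$
There are $O(\eta^{-1}\rho^{-2})$ steps. So whp $|F|$ stays below $\iota^{1/5}$, and $\mathbb E\sum\eta(|F|^2+\rho|F|)=O(\iota^{2/3})$. Also
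$$\delta(\theta-\mathsf NF)=-\eta\rho^2P\nabla^2f_i\nabla f_i+O(\eta|F|^2+\eta\rho|F|+\eta\rho^3+\eta^2\rho^2).$$
The main term has mean $\eta\rho^2V$ and total variance $O(\eta\rho^2)$.

In both cases, let $\theta(t)$ be $\theta_{k_0}$ plus the integral of $V$ along the subsequent iterates in slow time. Whp it stays within $O(\iota^{1/5})$ of them. The claims follow for large $C_0$. ∎

### B.2 Step 2: Rescaled equations

Set $\Gamma=\frac nme^{2c_0t}$ and $\Lambda=D\Gamma^2$. Define
$$\omega_j=e^{c_0t}w_j,\qquad b_j=e^{c_0t}a_j/\Gamma,\qquad\Delta_j=\omega_j-\hat\omega_j,$$
so that $f=n\operatorname{avg}b_j\Phi(\omega_j,\cdot)$. Define the multiplier $r=r_t\in\mathbb R^n$ by $V=-\frac12\nabla R+\frac{D\Gamma}nJ^\top r$. Since $R=\sum_j(h_0(w_j)+a_j^2h_1(w_j))$, the flow reads
$$\dot b_j=D\big[g_r(\omega_j)-(1+p(\omega_j))b_j\big],\tag{7}$$
$$\dot\omega_j=W_j:=-\nabla H(\omega_j)+\Lambda\big[b_j\nabla g_r(\omega_j)-\tfrac12b_j^2\nabla p(\omega_j)\big].\tag{8}$$
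The identity $JV=0$ says that, for every $c\in\mathbb R^n$,
$$n\operatorname{avg}g_c(\omega_j)g_r(\omega_j)=\langle c,y\rangle+n\operatorname{avg}b_j\big[p(\omega_j)g_c(\omega_j)-D^{-1}\nabla g_c(\omega_j)\cdot W_j\big].\tag{9}$$
The curve of Lemma B.1 satisfies (7)–(9) up to errors $m^{-10}$. These are dominated by other errors in every estimate below, and we omit them.

**Lemma B.2 (The start).** On $[0,2]$, $\max_j|\Delta_j|\le m^{-1/4}$. On $[1,2]$, $\|r\|_t+\max_j|b_j|\le C$.

*Proof.* Initially $|\Delta_j|,|a_j|\le2m^{-1/3}$. Suppose both have stayed below $m^{-1/4}$, and let $\mathsf B^2=n\operatorname{avg}b_j^2$. Take $c=r$ in (9). The term containing $\Lambda b_j^2|\nabla g_r|^2$ has a favorable sign, so Lemma A.2(b) gives $\|r\|_t\le C+\tilde O(d^{-1/2})\mathsf B$.

By (7), $\dot{\mathsf B}\le D(C\|r\|_t-\mathsf B/2)\le D(C-\mathsf B/4)$, and $\mathsf B(0)\le\sqrt m$. Hence
$$\|r\|_t\le C+\sqrt m\,e^{-Dt/4},\qquad|b_j|\le|b_j(0)|e^{-Dt/2}+C+C\sqrt m\,e^{-Dt/4}.$$
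Thus $|a_j|\le Cm^{-1/3}$. Since $\Lambda\le d^{O(1)}m^{-2}$, the second term of (8) is at most $d^{O(1)}m^{-2/3}$. So the supposition persists. ∎

We call $\int_0^t\Lambda$ the *clock*. Let $t_{\max}$ be the time at which it reads $S=4/(\lambda u_0^2)$. Up to $t_{\max}$ we have $\Lambda/D=\Gamma^2=O(1/\log m)$. Also $t_{\rm I}<t_{\max}\le t_{\rm I}+O(\log\log d)$.

Let $\tau$ be the first time $t\ge2$ at which one of the following occurs: $t=t_{\max}$, $\mathcal M=2\mu$, $\|r\|_t=C_r$, or the iterates leave $\mathcal D$. We choose the constant $C_r$ first, then an exponent $K\ge20$ (in Appendix C), and finally $A$.

### B.3 Step 3: Most neurons follow the reference flow

**Lemma B.3 (The bulk).** On $[2,\tau]$, every neuron has $|\omega_j|\ge1/2$ and $|b_j|\le C|\omega_j|$. There are $\beta=C_K\sqrt{\log d/d}$ and a set $\mathcal B$, missing at most $md^{-K}$ neurons, on which $|\Delta_j|\le\beta$ and $|b_j|\le C\beta^2$. Moreover, $\operatorname{avg}_{\mathcal B}|\Delta_j|^4=o(d^{-2})$ and
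$$n\operatorname{avg}_{\mathcal B}\big(g_\pi(\omega_j)-g_\pi(\hat\omega_j)\big)^2=o(1)\|\pi\|_t^2.\tag{10}$$

*Proof.* Homogeneity gives the following analogue of the balance identity in [1]:
$$\tfrac d{dt}(|w_j|^2-a_j^2)=-2h_0+2h_1a_j^2\ge-2\big(c_0+\tilde O(d^{-1/2})\big)(|w_j|^2-a_j^2).$$
Hence $|\omega_j|\ge1/2$. While $s_j=b_j/|\omega_j|$ is bounded, (7), (8) and $\Lambda=o(D)$ give
$$\dot s_j=D\big(g_r(\bar\omega_j)-s_j+o(1)\big).\tag{11}$$
Since $|g_r(\bar\omega_j)|\le C$, it stays bounded.

Let $\varrho_j=\varepsilon+|g_r(\hat\omega_j)|^{1/2}+|\nabla g_r(\hat\omega_j)|$, which is at most $C$. For $|\Delta_j|\le1/2$, (1) gives
$$|g_r(\omega_j)|^{1/2}+|\nabla g_r(\omega_j)|\le C(\varrho_j+|\Delta_j|).$$
By Lemma A.2(c), $\operatorname{avg}\varrho_j^{12}\le C\varepsilon^{12}$. By the same lemma we can choose $C_K$ so that, at each time, $\varrho_j>\beta$ for at most a fraction $d^{-K-4}$ of the neurons.

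Let $\mathcal B$ consist of the neurons for which this happens during a subset of $[1,\tau]$ of measure at most $d^{-3}$. Markov's inequality bounds $|\mathcal B^c|$. For $j\in\mathcal B$, while $|\Delta_j|\le\beta$, (7) gives $|b_j|\le C\beta^2$. Then (8) gives $|\Delta_j|\le CS\beta^3$. Since $S\beta^2\le CC_K^2/A$, this is below $\beta/2$ for large $A$.

For the fourth moment, let $\Delta_j^*$ be the running maximum of $|\Delta_j|$, and put $\tilde\varrho_j(t)^2=\int_1^tDe^{-D(t-s)/2}\varrho_j(s)^2ds$. Then (7) and (8) give
$$\Delta_j^*\le Cm^{-1/4}+C\int\Lambda(\varrho_j^3+\tilde\varrho_j^3)+\big(CS\beta^2+o(1)\big)\Delta_j^* .$$
Absorb the last term and apply Minkowski's inequality:
$$(\operatorname{avg}_{\mathcal B}|\Delta_j|^4)^{1/4}\le CS\varepsilon^3\le\frac{CL^3}{\sqrt d\,\log m}=o(d^{-1/2}).$$
By (1) and Lemma A.2(b), the left side of (10) is at most $n\varepsilon^2\,o(1/d)\|\pi\|_t^2$. Finally, $n\varepsilon^2=d$. ∎

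### B.4 Step 4: The multiplier and the predictor

Call $n\operatorname{avg}_{\mathcal S}|\omega_j|^2$ the *mass* of a set $\mathcal S$ of neurons. The mass of $\mathcal B^c$ is at most $\mathcal M+d^{4-K}$.

**Lemma B.4.** For a suitable $C_r$ independent of $\mu$, either $\tau=t_{\max}$ or $\mathcal M(\tau)=2\mu$. On $[2,\tau]$ and $[3,\tau]$ respectively,
$$\kappa_0r+n\operatorname{avg}_{\mathcal B^c}g_r(\omega_j)\Phi^\circ(\omega_j,\cdot)=\kappa_0r_\star+o(1)\quad\text{in }L^2(\nu_n),\tag{12}$$
$$f=\Pi f^\star+n\operatorname{avg}_{\mathcal B^c}b_j\Phi^\circ(\omega_j,\cdot)+o(1)\quad\text{in }L^2(\nu).\tag{13}$$

*Proof.* The last term of (9) is $o(1)\|c\|_t$. On $\mathcal B$ this follows from $\sqrt n|b_j|=\tilde O(1)$, $p=\tilde O(d^{-1/2})$ and $\operatorname{avg}_{\mathcal B}|W_j|^2=\tilde O(1/d)$. On $\mathcal B^c$ it follows from the bounded mass and $|W_j|/D=o(|\omega_j|)$.

By (10) and Lemma A.2(b), equation (9) becomes
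$$\kappa_0\langle c,r\rangle+[c,r]_t+n\operatorname{avg}_{\mathcal B^c}g_c(\omega_j)g_r(\omega_j)=\langle c,y\rangle+o(1)\|c\|_t .$$
Taking $c=r$ gives $\|r\|_t\le\|y\|/\sqrt{\kappa_0}+o(1)$. Choose $C_r$ to be at least twice this bound and twice that of Lemma B.2.

The same kernel estimate gives $G\succeq cme^{-2c_0t}I\succeq cnI$. With Lemma B.3 and the bound on the mass, this keeps the iterates inside $\mathcal D$.

Now take $c$ orthogonal to $\chi_0$ and to the coordinates of $\chi_1x$, so that $[c,\cdot]_t=0$. By Lemma A.2(a), these functions span a space at angle $o(1)$ from the affine functions, and the projection of $r$ on it is $o(1)$. Lemma A.1(a) identifies the projections of $y$ and $\Phi(\omega_j,\cdot)$. This proves (12).

For (13), fix $t$ and a unit $h\in L^2(\nu)$. Choose an affine function $c_h$ such that $\pi=h\nu-c_h\nu_n$ annihilates $\chi_0$ and $\chi_1x$. Then $c_h=\Pi h+o(1)$ and $\|\pi\|_t\le C$. For $s\in[t-d^{-0.9},t]$ let
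$$I(s)=n\operatorname{avg}_{\mathcal B}b_j(s)g_\pi(\omega_j(t)),$$
which is $\tilde O(1)$.

On this interval the reference neurons move by $o(n^{-1/2})$. So (7), (10) and Lemma A.2(b) give
$$\dot I=D\big(-\kappa_0\langle c_h,r_s\rangle-I+o(1)\big).$$
By Lemma A.2(a), $\langle c_h,r_s\rangle=o(1)$. Hence $I(t)=o(1)$.

Write $f=f_{\mathcal B}+f_{\mathcal B^c}$, so that $I(t)=\int f_{\mathcal B}\,d\pi$. Interpolation and Lemma A.1(a) yield
$$\int f_{\mathcal B}h\,d\nu=\langle y-f_{\mathcal B^c},c_h\rangle+o(1)=\int(f^\star-f_{\mathcal B^c})\,\Pi h\,d\nu+o(1).$$
This is uniform in $h$, so $f_{\mathcal B}=\Pi(f^\star-f_{\mathcal B^c})+o(1)$, which is (13). ∎

### B.5 Step 5: Controlling every neuron

Let $\tau_0\le\tau$ be the first time at which $\mathcal M=d^{-5}$, or $\tau$ if there is none. By (12), $\|r-r_\star\|=o(1)$ on $[2,\tau_0]$. Call a run *good* if the conclusions of Lemmas A.1, A.2 and B.1–B.4 hold for it.

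**Lemma B.5 (Stability).** Consider two good runs with the same data, whose initializations differ in one neuron. Their sampled indices and noises may be unrelated. Then $\|r_t-r'_t\|\le d^{-2}$ for $3\le t\le\min(\tau_0,\tau_0')$.

*Proof.* Let $\mathcal C$ be $\mathcal B\cap\mathcal B'$ without the changed neuron. Write $\delta$ for differences between the runs, and set
$$X^2=\operatorname{avg}_{\mathcal C}|\delta\omega_j|^2,\qquad Y^2=\operatorname{avg}_{\mathcal C}|\delta b_j|^2,\qquad E=\|\delta r\|_t .$$
The complement of $\mathcal C$ has mass $O(d^{-5})$ in both runs. At each time, at most a fraction $2d^{-K}$ of the neurons have $\varrho_j>\beta$ in either run. These two groups contribute the terms $d^{-5}$ below.

For the other neurons, along the segment from $\omega_j$ to $\omega'_j$ and in both runs,
$$|b_j|+|g_r|\le C\beta^2,\qquad|\nabla g_r|\le C\beta,\qquad\|\nabla^2g_r\|_{\rm op}\le CL,\qquad|W_j|=\tilde O(d^{-1/2}).$$
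In root mean square over these neurons, $g_{\delta r}$ is at most $CE/\sqrt n$ and $\nabla g_{\delta r}$ is at most $C\varepsilon E$. So the root mean square of $\delta W_j$ is at most
$$\tilde O(d^{-1/2})X+C\Lambda(\beta Y+\beta^2\varepsilon E+L\beta^2X).\tag{14}$$

Subtract the two copies of (9) with $c=\delta r$. Up to $Cd^{-5}E$, the left side is at least
$$(1-o(1))E^2-C(n\varepsilon\beta^2+\sqrt n\,\beta)XE .$$
By (14) and Lemma A.1(b), the right side is at most $o(1)(E+\sqrt nY+n\varepsilon\beta^2X)E$. Since $\sqrt d\beta\ge1$,
$$E\le Cn\varepsilon\beta^2X+o(\sqrt n)Y+Cd^{-5}.\tag{15}$$
Insert this into (7) and (14):
$$\dot Y\le D\big(-Y/2+C\sqrt d\,\beta^2X+Cd^{-5}\big),$$
$$\dot X\le\tilde O(d^{-1/2})X+C\Lambda\big(\sqrt d\,\beta^2Y+d\beta^4X+d^{-5}\big).$$
The first inequality gives $Y\le C(\sqrt d\,\beta^2\sup_{s\le t}X+d^{-5}+e^{-D(t-2)/2})$. Gronwall's inequality for the second then has exponent
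$$Cd\beta^4S+o(1)\le(CC_K^4/A)\log d\le\log d .$$
Since $X(2)\le2m^{-1/4}$ and $S\le d$, we get $X\le Cd^{-3}$. Now (15) gives $E=o(d^{-2})$ for $t\ge3$. ∎

Let $Z_j(t)=3u_0+\sup_{s\le t}|\Delta_j(s)|$.

**Lemma B.6 (Decoupling).** Whp, for all $j$ and all $t\in[4,\tau_0]$ with $Z_j\le1/2$,
$$\nabla g_r(\omega_j)=\nabla g_\star(\omega_j)+o(Z_j),\qquad b_j=g_\star(\omega_j)+o(Z_j^2).$$

*Proof.* Fix $j$ and $t\ge3$. Condition on the data and on the initialization of the other neurons. Among all completions to a good run with $t\le\tau_0$, pick one if any exists, and call its multiplier $r^\dagger$. This vector is independent of $w_j(0)$. By Lemma B.5 it is within $d^{-2}$ of the multiplier of every such completion.

Apply the first part of Lemma A.2(c) to $r^\dagger/C_r$. By concentration, $w_j(0)$ lies within $Cu_0$ of the resulting set, except with probability an arbitrarily large negative power of $m$. Since $r_t$ is $m^{O(1)}$-Lipschitz in $t$, we can take a union bound over $j$ and a time grid.

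Thus whp, for all $j$ and $t\in[3,\tau_0]$, some point $\omega^\dagger$ within $Cu_0$ of $\hat\omega_j$ satisfies
$$|g_r(\omega^\dagger)|^{1/2}+|\nabla g_r(\omega^\dagger)|+|U^\top\omega^\dagger|\le C\varepsilon .$$
At $\omega^\dagger$, the function $g_r-g_\star$ has value $O(\varepsilon^2)$ and gradient $O(\varepsilon)$. By Lemma A.1(c) and (1) applied to $r-r_\star$, its gradient changes by $o(1)(z+\varepsilon)$ over distance $z$. As $\varepsilon=o(u_0)$, its value and gradient at $\omega_j$ are $o(Z_j^2)$ and $o(Z_j)$.

Whp $\max_j|U^\top w_j(0)|\le2u_0$, so $|g_\star(\omega_j)|^{1/2}+|\nabla g_\star(\omega_j)|\le CZ_j$. For $t\ge7/2$, (7) gives $|b_j|\le CZ_j^2$. Then (8) gives $|\frac d{dt}g_\star(\omega_j)|=o(DZ_j^2)$. So $e=b_j-g_\star(\omega_j)$ obeys $\dot e=D(-e+o(Z_j^2))$. The claim follows because $Z_j$ is nondecreasing. ∎

**Proof of Theorem 4.2.** Up to time $4$ we have $|\Delta_j|\le2m^{-1/4}$, because $\Lambda$ is negligible there. Afterwards, Lemma B.6 gives $|\dot\Delta_j|\le\tilde O(d^{-1/2})|\Delta_j|+C\Lambda Z_j^3$.

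At time $t_{\rm I}$ the clock reads $O(d/\log^2d)=o(u_0^{-2})$. Hence $\max_j|\Delta_j|=o(u_0)$ and $\mathcal M=0$ up to $t_{\rm I}$, so $\tau_0>t_{\rm I}$. Lemma A.2(d) and (13) finish the proof. ∎

## Appendix C. Phase II: Alignment and Generalization

For $t\ge t_{\rm I}$, a prime on a time-dependent quantity denotes the clock derivative $\Lambda^{-1}\frac d{dt}$. Here $\Lambda\ge cd/\log^2d$. Put $u_j=U^\top\bar\omega_j$.

### C.1 Escape from the equator

**Lemma C.1 (Escape).** There is a constant $c_1>0$ such that whp the following hold.

(a) Up to $\tau_0$, each neuron either keeps $|\omega_j|\le2$, or *escapes*, meaning that it reaches $|\kappa(u_j)|>c_1$ while $|\omega_j|\le2$.

(b) As long as $\|r-r_\star\|$ has stayed below a small constant, an escaped neuron keeps $|\kappa(u_j)|\ge c_1$ and $(\log|\omega_j|)'\ge c_1^2/2$.

(c) $\mathcal M(\tau_0)=d^{-5}$, and at $\tau_0$ the clock reads at most $3S/4$.

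*Proof.* (a) Drop the index $j$. Let $\tilde u=U^\top(w(0)+\Delta)$ and $\Theta=|\tilde u^\top\Sigma\tilde u|$. Then $|\tilde u|\le Z$, and $U^\top\omega=\tilde u+o(Z)$ by Lemma A.2(d). While $Z\le z_0$ for a small constant $z_0$, Lemma B.6 and (8) give
$$\Delta'=2(\tilde u^\top\Sigma\tilde u)\,U\Sigma\tilde u+O(z_0Z^3).$$
Consequently,
$$\Theta'=4\Theta|\Sigma\tilde u|^2+O(z_0Z^4),\qquad Z'\le2\Theta|\Sigma\tilde u|+O(z_0Z^3).$$
Also $|\Sigma\tilde u|^2\ge\lambda\Theta$.

Choose a small constant $\gamma\le\lambda/20$, and then $z_0\ll\gamma^2$. While $\Theta<\gamma Z^2$ we have $Z'\le C\gamma Z^3$. Since the clock stays below $4/(\lambda u_0^2)$, this keeps $Z\le4u_0$.

When $\Theta\ge\gamma Z^2$, we have instead
$$(\sqrt\Theta-\sqrt\gamma Z)'\ge\lambda\Theta^{3/2}-Cz_0\gamma^{-1/2}Z^3>0,\qquad\Theta'\ge\lambda\Theta^2.\tag{16}$$
So this region is invariant. A neuron that reaches $Z=z_0$ therefore has $|\kappa(u)|\ge\gamma z_0^2/2$ at that moment. This proves (a) for any $c_1<\gamma z_0^2/2$.

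(b) For every neuron, (8) gives
$$\bar\omega'=s\nabla_Sg_r(\bar\omega)+o(1),\qquad(\log|\omega|)'=s\,g_r(\bar\omega)+o(1).\tag{17}$$
Let $\epsilon_r$ be the running maximum of $\|r-r_\star\|$ since time $2$. Directions move at speed $o(D)$, so (11) gives $s=\kappa(u)+O(\epsilon_r)+o(1)$. Hence
$$(\kappa(u)^2)'=2\kappa(u)^2\big(|\nabla\kappa|^2-(u\cdot\nabla\kappa)^2\big)+O(\epsilon_r)+o(1).$$
The bracket is the squared spherical gradient of $\kappa$, viewed as a function on the unit sphere of $\mathbb R^{q+1}$. By Sard's theorem, we can choose $c_1$ so that $\pm c_1$ are regular values. The bracket is then bounded below where $|\kappa|=c_1$, so that level cannot be crossed downward when $\epsilon_r$ is small. The growth bound follows from (17).

(c) Let $e$ be a unit eigenvector of $\Sigma$ with nonzero eigenvalue. Each neuron has $|U^\top w_j(0)-u_0e|\le d^{-1/2}$ with probability $m^{-1/2-o(1)}$, so whp one of them does. At time $t_{\rm I}$ it has $\Theta\ge\lambda u_0^2/2\ge\gamma Z^2$.

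Unless $\tau_0$ comes first, (16) shows that it escapes within clock time $2/(\lambda u_0^2)=S/2$. By (b), it alone then raises $\mathcal M$ to $d^{-5}$ within a further $O(\log m)=o(S)$. ∎

### C.2 Proof of Theorem 4.3(a)

Let $\mathcal H=\{j:|\omega_j(\tau_0)|>d\}\subset\mathcal B^c$. All these neurons have escaped, and their mass at $\tau_0$ is at least $d^{-5}$.

By (12), $\|r-r_\star\|\le C\mathcal M+o(1)$. Choose $\mu_0$ so that Lemma C.1(b) applies while $\mathcal M\le2\mu_0$. The mass of $\mathcal H$ then grows exponentially at rate at least $c_1^2$. So for $\mu\le\mu_0$, $\mathcal M$ reaches $2\mu$ within clock time $6c_1^{-2}\log d$ after $\tau_0$. This happens before $t_{\max}$, which gives the formula for $T_\mu$. The claim on the training loss follows from Lemma B.1.

The set $\mathcal B^c\setminus\mathcal H$ has mass at most $d^{4-K}$ at time $\tau_0$. By (17), this mass grows at most at a constant rate. It is therefore multiplied by at most $d^C$, where $C$ does not depend on $K$, $A$ or $\mu$. Fix $K\ge20$ with $K>C+4$. Then this mass stays $o(1)$, so we may replace $\mathcal B^c$ by $\mathcal H$ in (12) and (13), and $\mathcal H$ has mass $\mathcal M+o(1)$.

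At step $T_\mu$, (13) gives
$$\mathcal R=\mathrm{LIN}-2\kappa_0\,n\operatorname{avg}_{\mathcal H}|\omega_j|^2s_j\kappa(u_j)+O(\mu^2)+o(1).$$
On $\mathcal H$ we have $s_j\kappa(u_j)\ge c_1^2-C\mu-o(1)$. After decreasing $\mu_0$, we obtain $\mathcal R\le\mathrm{LIN}-\kappa_0c_1^2\mu$. ∎

### C.3 Proof of Theorem 4.3(b)

Write $\kappa_u$ for the derivative of $\kappa$. Compatibility gives $\kappa\kappa_u>0$ on $(0,1]$. Let
$$\vartheta=\max_{j\in\mathcal H}\operatorname{dist}(\bar\omega_j,\{\pm v\}).$$

To grow from norm at most $2$ to norm $d$, each $j\in\mathcal H$ spends clock time at least $c\log d$ as an escaped neuron before $\tau_0$. During this time $|u_j|\ge c$, and by (17),
$$u_j'=\kappa(u_j)\kappa_u(u_j)(1-u_j^2)+o(1).$$
Therefore $\vartheta(\tau_0)=o(1)$.

Let $\Phi_v=\Phi^\circ(v,\cdot)$, which equals $\Phi^\circ(-v,\cdot)$ by A1. Since $r$ has affine moments $o(1)$, equation (12) reads
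$$\kappa_0r+\mathcal M\langle r,\Phi_v\rangle\Phi_v=\kappa_0r_\star+O(\mathcal M\vartheta)+o(1).$$
We have $\|\Phi_v\|^2\to\kappa_0$ and $\langle r_\star,\Phi_v\rangle\to\kappa(1)$. Solving gives
$$r=r_\star-\frac{\kappa(1)\mathcal M}{\kappa_0(1+\mathcal M)}\Phi_v+O(\mathcal M\vartheta)+o(1).$$
By Lemma A.1(c), for $j\in\mathcal H$,
$$g_r(\bar\omega_j)=\frac{\kappa(1)}{1+\mathcal M}+O((1+\mathcal M)\vartheta)+o(1),$$
$$\nabla_Sg_r(\bar\omega_j)=\kappa_u(u_j)(v-u_j\bar\omega_j)+O(\mathcal M\vartheta)+o(1).$$

While $\mathcal M\le\mu_0$ and $\vartheta$ is small, (17) thus gives $\vartheta'\le-c\vartheta+C\mu_0\vartheta+o(1)$. After decreasing $\mu_0$ once more, $\vartheta$ stays $o(1)$ throughout this stage.

From then on, $\vartheta'\le C(1+\mu)\vartheta+o(1)$, so $\vartheta=o(1)$ on any bounded clock interval. On such an interval, (11) and (17) give
$$s_j=\frac{\kappa(1)}{1+\mathcal M}+o(1),\qquad(\log|\omega_j|)'=\frac{\kappa(1)^2}{(1+\mathcal M)^2}+o(1)\qquad(j\in\mathcal H).$$
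These formulas also hold in the preceding stage. Hence $\mathcal M$ reaches $2\mu$ after a bounded additional clock time, during which the mass of $\mathcal B^c\setminus\mathcal H$ remains $o(1)$.

At step $T_\mu$, (13) becomes
$$f=\Pi f^\star+\frac{\mu}{1+\mu}\,\kappa(1)\,\Phi_v+o(1).$$
The best coefficient of $\Phi_v$ is $\kappa(1)+o(1)$, and $\mathrm{LIN}-\mathrm{OPT}=\kappa_0\kappa(1)^2$. This gives the risk formula, and $\mathcal H$ is the required set of aligned neurons. ∎

Appendices B.2 to C.3 use the algorithm only through Lemma B.1, so they also prove Theorem 5.1.

## Appendix D. Proof of Theorem 4.1

(a) The displacement bound is in Lemma B.1. Let $h=(f^\star)^\circ$, so that $\|h\|^2\to\mathrm{LIN}$. The function $g_h$ is $C$-Lipschitz, and $\mathbb E_wg_h^2\le C/d^2$. Uniformly in $k$,
$$\Big|\int f(\theta_k;\cdot)\,h\,d\nu\Big|\le\Big|\sum_ja_j(0)g_h(w_j(0))\Big|+|\theta_k-\theta_0|\Big[\Big(\sum_jg_h(w_j(0))^2\Big)^{1/2}+C|a(k)|\Big].$$
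In probability, the first term is $O(1/d)$ and the second is $o(d/\sqrt m)\cdot O(\sqrt m/d)$. So $f$ is asymptotically orthogonal to $h$. Projecting $f-f^\star$ on $h$ gives $\mathcal R\ge\mathrm{LIN}-o(1)$.

(b) The operator $\mathbb E_U[f^\star\otimes f^\star]$ commutes with rotations. On harmonics of degree $l$ it is therefore the scalar $\|f_l^\star\|^2/N_l$, where $f_l^\star$ is the degree-$l$ component of $f^\star$.

The projection of $f^\star$ on an independent space of dimension $N$ thus has expected squared norm at most $\sum_{l\le l_0}\|f^\star_l\|^2+CN/d^{l_0+1}$.

Finally, $\|f_l^\star\|\to|\psi_l|$. Indeed, by symmetry the projection of $f^\star$ on polynomials of degree at most $l$ is a polynomial of that degree in $U^\top x$, and $U^\top x$ converges to a standard Gaussian with all its moments. ∎
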